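# The Minimax Rate of Communication-Limited Domain Decomposition for TV-$L^1$ Deblurring with Wide Average Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest worst-case energy error that a domain decomposition method can reach for isotropic TV-$L^1$ deblurring with an $L\times L$ average kernel and fidelity weight $\alpha$. An $N\times N$ image is divided into $H\times H$ subdomains with total interface length $|\Gamma|$. A variant of Park's decoupled augmented Lagrangian method has error $O(|\Gamma|/n)$ after $n$ rounds of communication. We prove a matching lower bound for every method, with arbitrary local computation and randomization, provided that $n^6\log^2H\le cH$ and at most $cN^2/(n^8\log^2H)$ bits are exchanged. The lower bound holds for every $\alpha>0$ when $L$ is sufficiently large, and for every odd $L\ge17$ when $\alpha$ is close to $(2+\sqrt2)L^2/4$. The constants depend only on $\alpha$ and $L$. In this range, neither a penalty rule, nor acceleration, nor a coarse correction can improve the order of the worst-case error.

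## 1 Introduction

A standard way to restore a blurred image $f$ is to solve

$$\min_u\ \{E(u):=\alpha\|Au-f\|_1+\|\nabla u\|_1\},\tag{1.1}$$

where $A$ is a convolution and the second term is the isotropic total variation. Both terms couple nearby pixels. If the image is distributed over several processors, they must therefore communicate. Domain decomposition methods (DDMs) alternate between local solves and exchanges of data near the subdomain interfaces.

For total variation problems, plain block relaxation may fail to find a minimizer [13]. For the dual of the Rudin–Osher–Fatemi model, there are DDMs with energy rates $O(1/n)$ [5] and $O(1/n^2)$ [14]. Extending a method of Duan, Chang and Tai [8], Park [16] gave a primal framework that also covers (1.1). Each subdomain is enlarged to its *essential domain*, and a decoupled augmented Lagrangian method makes the local copies agree. Park proved convergence and an $O(1/n)$ bound for the squared difference of consecutive iterates, and measured the energy error in experiments. A better penalty parameter and the acceleration of Kim [10] were suggested there as routes to faster convergence.

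This paper determines how much can be gained for (1.1) by such changes, or by any other method with limited communication.

The known lower bounds closest to this question are of three kinds. Some concern a particular splitting scheme [6, 7]. Others bound the total number of bits in distributed convex optimization [1, 19], and do not give a polynomial rate in the number of rounds. The third kind was introduced by Arjevani and Shamir [3], who proved an $\Omega(1/n)$ error bound for nonsmooth problems under a linear-span assumption on the method; see [11, 18] for extensions to networks. Without that assumption they treated one round, and they asked about several rounds. In all these works the objective is designed for the lower bound. In (1.1) the operators are fixed and translation invariant, and only the image $f$ can be chosen.

Our results for the $L\times L$ average kernel are as follows. Here the image is $N\times N$, the subdomains are $H\times H$, and $|\Gamma|$ is the interface length.

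- For all $\alpha$ and $L$, Park's method has energy error $O(|\Gamma|/n)$ once the penalty is restricted to the overlap and the iterates are averaged. It needs $O(\log(2n))$ bits per interface pixel in each round.
- Suppose that $L$ is large in terms of $\alpha$, or that $L\ge17$ and $\alpha$ lies in a suitable open interval. If $n^6\log^2H\le cH$, then every $n$-round method that sends at most $cN^2/(n^8\log^2H)$ bits has worst-case error $\Omega(|\Gamma|/n)$.

The second statement is the main result. Its proof builds an image whose minimizer solves many instances of the pointer chasing problem [15]. The instances are arranged in chains that alternate between two processors, as in [3]. Values are stored in bumps whose height can vary at no cost, a phenomenon that Chan and Esedoḡlu [4] found for a disc at the critical fidelity weight. Encoding general linear problems in structured ones is also an established idea [12, 17]. Such reductions may lose polynomial factors in the accuracy, whereas a sharp rate allows only a constant loss. We obtain a constant loss from a periodic dual certificate for (1.1) and a nearly orthogonal code.

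Section 2 defines the class of methods and states the theorems. Section 3 presents the optimal method, and Section 4 constructs the hard images. Section 5 contains concluding remarks. The convergence analysis and the construction of the certificates are given in the appendices.

## 2 Domain decomposition with limited communication

Let $\Omega=\{1,\dots,N\}^2$, $\alpha>0$, and $L=2l+1\ge3$. Distances between pixels are measured in the maximum norm. Let $U_y$ be the set of pixels of $\Omega$ within distance $l$ of $y$, and set
$$(Au)_y=L^{-2}\sum_{y'\in U_y}u_{y'}.$$
The operator $\nabla$ is the forward difference gradient with the Neumann boundary condition, and $|\nabla u|_y$ is its Euclidean length. For $f\in[0,1]^\Omega$, put
$$T_y(u)=\alpha|Au-f|_y+|\nabla u|_y,\qquad E(u)=\sum_{y\in\Omega}T_y(u),\qquad E^*=\min E.$$

We divide $\Omega$ into $\mathcal N=(N/H)^2$ squares $\Omega_s$ of side $H\ge4l$, where $N/H\ge2$ is an integer. The interface length $|\Gamma|=2N(N/H-1)$ lies between $N^2/H$ and $2N^2/H$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $L$.

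**Definition 2.1.** In an *$(n,B)$-method*, processor $s$ is given the values of $f$ within distance $H/4$ of $\Omega_s$. In each of $n$ rounds, all processors simultaneously broadcast bit strings of prescribed lengths. The total length over all processors and rounds is at most $B$. Each processor then outputs $u|_{\Omega_s}$. Messages and outputs are arbitrary functions of the processor's data, the earlier messages, and a shared random seed independent of $f$.

The minimax error is
$$\mathcal E(n,B)=\inf_{(n,B)\text{-methods}}\ \sup_{f\in[0,1]^\Omega}\mathbb E\,[E(u)-E^*].$$

**Theorem 2.2.** *For all $\alpha$ and $L$, there is $C$ such that $\mathcal E(n,B)\le C|\Gamma|/n$ whenever $n\ge1$ and $B\ge C|\Gamma|\,n\log(2n)$.*

**Theorem 2.3.** *There are an absolute constant $C_*$ and open intervals $\mathcal I_L\ni(2+\sqrt2)L^2/4$ with the following property. Assume either*

1. *$L\ge C_*\max\{\alpha,1/\alpha\}$, or*
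2. *$L\ge17$ and $\alpha\in\mathcal I_L$.*

*Then there is $c>0$ such that $\mathcal E(n,B)\ge c|\Gamma|/n$ whenever $n\ge1$ and*
$$n^6\log^2H\le cH,\qquad B\le\frac{cN^2}{n^8\log^2H}.\tag{2.1}$$

Under assumption 1 or 2, the two ranges of $B$ overlap when $n^9\log^3H\le cH$. For every $B$ in their intersection,
$$\mathcal E(n,B)\asymp|\Gamma|/n,$$
uniformly in the resolution and the number of subdomains.

*Remark 2.4.* Definition 2.1 allows adaptive penalty parameters, momentum and arbitrary preconditioners. It also allows coarse problems, which every processor can solve from the broadcast data. A bound on $B$ is necessary, since $O(N^2\log N)$ bits transmit the whole image to polynomial accuracy in one round. For fixed $n$, the budget in (2.1) is therefore optimal up to logarithmic factors. The hard images depend on $n$ and on the decomposition.

Both proofs use a weighted estimate. For $0<\epsilon\le1$, call $\omega:\Omega\to(0,1]$ an *$\epsilon$-weight* if $\log\omega$ is $\epsilon$-Lipschitz. Then
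$$|\omega_{y'}-\omega_y|\le C\epsilon\,\omega_y,\qquad y'\in U_y.\tag{2.2}$$

**Lemma 2.5.** *Every $\epsilon$-weight satisfies $\sum\omega|u|\le C\sum\omega\,(T(u)+f)$ for all $u$, with $C$ independent of $\epsilon$.*

*Proof.* The value $u_y$ differs from the mean of $u$ on the rectangle $U_y$ by at most $2\sum_{U_y}|\nabla u|$. The modulus of this mean is at most $L^2|Au|_y\le L^2(T_y(u)/\alpha+f_y)$. Multiply by $\omega_y$ and sum, using that $\omega$ varies by a bounded factor on $U_y$. ∎

Taking $\omega=1$ shows that $E$ has a minimizer.

## 3 Decoupled augmented Lagrangian method on the overlap

The local energy $E_s=\sum_{y\in\Omega_s}T_y$ depends only on the pixels within distance $l$ of $\Omega_s$. These form the essential domain $\widetilde\Omega_s$ of [16]. Let $\Gamma_s$ be the part of $\widetilde\Omega_s$ shared with other essential domains, and let $Y=\bigoplus_s\mathbb R^{\Gamma_s}$. Then $\dim Y\le C|\Gamma|$.

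Let $P$ be the orthogonal projection on $Y$ that averages the copies of each pixel. Define
$$\Phi_s(w_s)=\min\{E_s(u):u|_{\Gamma_s}=w_s\},\qquad\Phi(w)=\sum_s\Phi_s(w_s).$$
The minima are attained, because the gradient term controls the remaining pixels.

> **Algorithm 1.** Set $w^{(0)}=\lambda^{(0)}=0$ in $Y$. For $k=0,\dots,n-1$:
>
> 1. Processor $s$ minimizes $\Phi_s(v_s)+\frac12\|v_s-(Pw^{(k)}-\lambda^{(k)})_s\|_2^2$.
> 2. It rounds the minimizer to multiples of $n^{-2}$ and broadcasts the result $w_s^{(k+1)}$.
> 3. All processors set $\lambda^{(k+1)}=\lambda^{(k)}+(I-P)w^{(k+1)}$.
>
> Put $\bar w=\frac1n\sum_{k=1}^nw^{(k)}$. Processor $s$ outputs on $\Omega_s$ a minimizer in the definition of $\Phi_s((P\bar w)_s)$.

This is the iteration of [16] with penalty parameter one, apart from the restriction of the penalty to $\Gamma_s$, the rounding, and the final averaging. Appendix A shows that it proves Theorem 2.2. The argument combines the standard ergodic estimate for the alternating direction method [9] with a uniform bound on minimizers.

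## 4 Construction of hard images

We first encode local linear inequalities in $f$. We then assemble them into linear systems that express pointer chasing.

### 4.1 Periodic dual certificates

Let $\beta=\alpha/L^2$ and $W_i=\{i+1,\dots,i+L\}$. For a sequence $\sigma$, put
$$(S\sigma)(y)=\sum_{i:\,y\in W_i}\sigma(i)=\sum_{i=y-L}^{y-1}\sigma(i).$$

Take an integer $\Pi>L$ and integer intervals $I_0,I_1$ of equal length. Assume that $I_0$, $I_1$, $I_0+\Pi$ occur in this order, with at least three integers between consecutive ones. We use the following terms.

- The translates of $I_0,I_1$ by $\Pi\mathbb Z$ are *marked*. The interval $W_i$ *selects* a family of marked intervals if it contains them and meets no other.
- The sets $Q_{ab}^{st}=(I_s+a\Pi)\times(I_t+b\Pi)$ are *boxes*. The four boxes with given $(a,b)$ form a *cell*.
- A pixel $y\in\mathbb Z^2$ is *free* if none of $y,\ y+e_1,\ y+e_2$ lies in a box.

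The edges from free pixels $y$ to $y+e_1$ and $y+e_2$ connect all pixels outside the boxes.

**Definition 4.1.** A *pattern* for $(\alpha,L)$ consists of such $\Pi,I_0,I_1$, together with $\Pi$-periodic sequences $\sigma_1,\sigma_2:\mathbb Z\to[-1,1]$, a $\Pi$-periodic field $p:\mathbb Z^2\to\mathbb R^2$, and a function $\phi\ge0$ of sum one supported in $Q_{00}^{00}$. We require the following, for $\nu=1,2$.

- **(P1)** $\nabla^*p=\beta\,S\sigma_1\otimes S\sigma_2$ and $|p|\le1$, with $|p|<1$ at free pixels.
- **(P2)** The translate $\phi_{ab}^{st}$ of $\phi$ to $Q_{ab}^{st}$ satisfies $p\cdot\nabla\phi_{ab}^{st}=|\nabla\phi_{ab}^{st}|$.
- **(P3)** $|\sigma_\nu(i)|=1$ whenever $W_i$ meets $I_0\cup I_1$ without containing it.
- **(P4)** (a) $\sigma_\nu(i)=\sigma_\nu(i')$ for some $W_i$ selecting $\{I_0\}$ and some $W_{i'}$ selecting $\{I_1\}$. (b) Both values $\sigma_\nu(i)=\pm1$ occur among the $W_i$ selecting $\{I_1,I_0+\Pi\}$. (c) $|\sigma_\nu(i)|<1$ for some $W_i$ selecting $\{I_0,I_1\}$.

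**Proposition 4.2.** *Under either assumption of Theorem 2.3, a pattern exists.*

The two cases are proved in Appendices B and C. From now on we fix a pattern.

Choose a finite set of *active* cells and attach a variable $x_{ab}$ to each. An *elementary form* is one of
$$\pm x_{ab},\quad\pm(x_{a+1,b}-x_{ab}),\quad\pm(x_{a,b+1}-x_{ab}),\quad\pm(x_{a+1,b+1}-x_{a+1,b}-x_{a,b+1}+x_{ab}).$$
An *elementary system* is a set of inequalities $G(x)\ge\tau$ with $|\tau|\le1$, whose left sides are distinct elementary forms in the active variables. Put
$$\operatorname{viol}(x)=\sum(\tau-G(x))_+.$$
From an image $u$ we read the values $x_{ab}(u)=\big(\sum_{Q_{ab}^{00}}u\big)-2$.

**Proposition 4.3.** *Let $H\ge C$. Suppose that an elementary system has a solution with values in $[0,2]$, and that its active cells have distance at least $H/4$ from $\mathbb Z^2\setminus\Omega$. Then there is $f\in[0,1]^\Omega$ such that*
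$$\operatorname{viol}(x(u))\le C\,(E(u)-E^*)+CN^2e^{-cH}\qquad\text{for all }u.\tag{4.1}$$
*The value $f_y$ depends only on the active cells and on the inequalities involving cells within distance $C$ of $y$.*

*Proof.* **The image.** At the center $y$ of the window $W_i\times W_j$, set $q_y=-\sigma_1(i)\sigma_2(j)$. By (P1),
$$\nabla^*p+\alpha Aq=0\quad\text{on }\mathbb Z^2.\tag{4.2}$$
With sums over active cells, let
$$\bar u=2\sum\phi_{ab}^{st},\qquad\psi[x]=\sum(-1)^{s+t}x_{ab}\,\phi_{ab}^{st}.$$
By (P3), $(A\psi[x])_y=0$ whenever $|q_y|<1$.

In one direction, intervals selecting $\{I_0\}$, $\{I_1\}$ and $\{I_1,I_0+\Pi\}$ see the forms $x_0$, $-x_0$ and $x_1-x_0$, respectively. By (P3) and (P4a, b), multiplication by $\sigma_\nu(i)$ produces each of $\pm x_0$ and $\pm(x_1-x_0)$. Taking products, we find for each inequality $G\ge\tau$ a product of selecting intervals whose center $y$ satisfies
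$$|q_y|=1,\qquad L^2q_y(A\psi[x])_y=G(x)\quad\text{for all }x.$$
We choose these centers by a fixed periodic rule. Distinct forms have distinct centers. Define
$$f_y=\begin{cases}(A\bar u)_y+q_y\tau/L^2&\text{at the center chosen for }G\ge\tau,\\ (A\bar u)_y&\text{if }|q_y|<1,\\ (1-q_y)(A\bar u)_y&\text{otherwise.}\end{cases}$$
Since $L<\Pi$, we have $0\le L^2A\bar u\le8$. At chosen centers, $L^2A\bar u\ge2$. Also, (P4c) forces $L\ge5$. Hence $0\le f\le16/L^2\le1$. The stated locality is clear.

Introduce the nonnegative excess
$$D_y(u)=\big(|\nabla u|-p\cdot\nabla u\big)_y+\alpha\big(|Au-f|-q\,(Au-f)\big)_y.$$
Let $x^\star$ be the given solution and $u^\star=\bar u+\psi[x^\star]$. This is a nonnegative combination of the $\phi_{ab}^{st}$, and $|u^\star-\bar u|\le\bar u$. We have $Au^\star=f$ where $|q|<1$, and $q(Au^\star-f)\ge0$ elsewhere. Together with (P2), this gives $D(u^\star)=0$.

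**The boundary of $\Omega$.** Consider the $\epsilon$-weight
$$\omega_y=\min\{1,\ e^{-\epsilon(\operatorname{dist}(y,\mathbb Z^2\setminus\Omega)-2L)}\}.$$
With a term $c_f$ independent of $u$,
$$E(u)=\sum(1-\omega)D(u)+\sum\omega T(u)+\langle\xi,u\rangle+c_f,$$
where $\xi=\nabla^*((1-\omega)p)+\alpha A((1-\omega)q)$. By (2.2) and (4.2), $|\xi|\le C\epsilon\omega$. Using Lemma 2.5, fix $\epsilon$ so small that $|\langle\xi,u\rangle|\le\sum\omega(T(u)+f)$ for all $u$. Comparing $u$ with $u^\star$ yields
$$\begin{aligned}\sum(1-\omega)D(u)&\le E(u)-E(u^\star)+2\sum\omega\,(T(u^\star)+f)\\&\le E(u)-E^*+CN^2e^{-cH}.\end{aligned}\tag{4.3}$$
The last step holds because $T(u^\star)$ and $f$ are bounded and vanish within distance $H/5$ of the boundary.

**The violations.** Let $v=u-\bar u$. By periodicity, $D(u)\ge c|\nabla v|$ at free pixels, and $D(u)\ge c|Av|$ where $|q|<1$. Let $y$ be the center chosen for $G\ge\tau$. We claim that
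$$|L^2q_y(Av)_y-G(x(u))|\le C\sum_{|y'-y|\le5\Pi}D_{y'}(u).\tag{4.4}$$

The expression inside the modulus is linear in $v$, and there are finitely many configurations up to translation. It therefore suffices to show that this expression vanishes if, in the indicated neighborhood, $\nabla v=0$ at free pixels and $Av=0$ where $|q|<1$.

In that case $v$ equals a constant $v_0$ outside the boxes, within distance $4\Pi$ of $y$. For a cell occurring in $G$, let $h_{st}$ be the sum of $v-v_0$ over its box with superscript $st$. Use (P4c) in one direction and (P4a) or (P4c) in the other. This gives
$$h_{s0}+h_{s1}=h_{0t}+h_{1t}=h_{00}+h_{01}+h_{10}+h_{11}=-L^2v_0$$
for all $s,t$. Hence $v_0=0$ and $h_{st}=(-1)^{s+t}x_{ab}(u)$. The chosen window contains every box that it meets, so the expression vanishes. This proves (4.4).

Finally, $D_y(u)\ge2\beta\,(\tau-L^2q_y(Av)_y)_+$. Combine this with (4.4) and sum over the inequalities. Each pixel is counted a bounded number of times and has $\omega\le1/2$. Thus (4.3) gives (4.1). ∎

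### 4.2 Linear systems

We now realize a system $\mathbf Mt=\mathbf 1$, $t\ge0$, where $\mathbf M$ has entries in $\{0,1\}$. For each column $v$ of $\mathbf M$, fix an interval of at most $w$ rows that contains its nonzero entries.

Impose $x_{ab}=0$ when $a$ and $b$ are both even. A *tile* is a $3\times3$ array of cells centered at a pair of odd indices. It has a center $x_C$ and four ports $x_W,x_E,x_N,x_S$, which are shared with the adjacent tiles. Since its corners are zero, each of the following is expressed by elementary inequalities.

| Tile | Relations | Effect |
|---|---|---|
| wire | $x_W=x_C=x_E$ | horizontal transport |
| copy | $x_W=x_E=x_N=x_S=x_C\ge0$ | all ports agree |
| cross | $x_C=x_W+x_N=x_W+x_S=x_E+x_N$ | $x_S=x_N$, $x_E=x_W$ |
| add | $x_C=x_W+x_N=x_W+x_S=x_E$ | $x_S=x_N$, $x_E=x_W+x_N$ |

Give each equation a row of tiles, with an auxiliary row directly above it. Set the leftmost port of each equation row to $0$ and the rightmost port to $1$.

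Give each unknown $t_v$ its own $w$ consecutive columns of tiles. Different unknowns are separated by at least one column, and their order and spacing are otherwise arbitrary. The *block* of $v$ is the part of these columns that lies in the equation rows and auxiliary rows of its interval.

Inside the block, auxiliary rows consist of copy tiles and equation rows consist of cross tiles. In the last column, a cross tile is replaced by an add tile wherever the corresponding entry of $\mathbf M$ is $1$. Outside the blocks, equation rows consist of wire tiles, and auxiliary rows carry no relations.

**Lemma 4.4.** *If $\mathbf Mt=\mathbf 1$ has a solution with entries in $\{0,1\}$, this elementary system has a solution with values in $[0,2]$. Moreover, every $x$ determines a vector $t\ge0$ such that*
$$\|\mathbf Mt-\mathbf 1\|_1\le C\operatorname{viol}(x).$$
*Here $C$ is absolute, and $t_v$ is computed from the block of $v$ alone.*

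*Proof.* For the first assertion, let the copy tiles and vertical ports of each block carry $t_v$, and let the equation rows carry the partial sums. Unused variables are set to zero.

For the second, define the *defect* of a tile as the sum of the violations of its relations. The total defect is at most $C\operatorname{viol}(x)$. If the block of $v$ has total defect $V$, one of its columns has defect at most $V/w$. Let $t_v$ be the positive part of the center of the top copy tile in that column. All copy centers in that column are within $CV/w$ of $t_v$.

Follow the auxiliary rows to the last column. The north port of each add tile differs from $t_v$ by at most $CV/w$ plus $C$ times the defect of the auxiliary row above it in the block. There are at most $w$ add tiles, so these differences sum to at most $CV$. Telescoping along the equation rows completes the proof. ∎

### 4.3 Pointer chasing

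Write $[m]=\{1,\dots,m\}$. Let $K=n+1$, $d=\lceil40K^2\log H\rceil$, and $m\le H$. There are vectors $\chi(1),\dots,\chi(m)\in\{\pm1\}^d$ with
$$|\langle\chi(v),\chi(v')\rangle|\le\gamma d\quad(v\ne v'),\qquad\gamma=\frac1{2K+1}.$$
Indeed, by Hoeffding's inequality, random vectors fail with probability at most $m^2e^{-\gamma^2d/2}<1$.

Given maps $\pi_1,\dots,\pi_K:[m]\to[m]$, put $v_0=1$ and $v_k=\pi_k(v_{k-1})$. We form a system $\mathbf Mt=\mathbf 1$ in the unknowns $t^0,\dots,t^K\in\mathbb R_+^m$. It has groups $0,\dots,K$ of $2d$ equations each. Group $k$ contains $d$ copies of $\sum_vt_v^k=1$. Group $0$ also contains $d$ copies of $t_1^0=1$. For $k\ge1$, the remaining equations are
$$\sum_v\frac{1+\chi_r(\pi_k(v))}2\,t_v^{k-1}+\sum_v\frac{1-\chi_r(v)}2\,t_v^k=1,\qquad r\in[d].\tag{4.5}$$
The unit vectors $t^k=e_{v_k}$ solve this system. The column of $t_v^k$ depends on no map other than $\pi_{k+1}$, and meets only groups $k$ and $k+1$. We may therefore take $w=4d$ in Lemma 4.4.

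**Lemma 4.5.** *Every $t\ge0$ satisfies $\|t^K-e_{v_K}\|_1\le\frac{23}d\|\mathbf Mt-\mathbf 1\|_1$.*

*Proof.* Put
$$R=\frac1d\|\mathbf Mt-\mathbf 1\|_1,\qquad s_k=\sum_vt_v^k,\qquad\delta_k=\sum_{v\ne v_k}t_v^k.$$
Let $\rho_k$ be the mean absolute residual of (4.5). Multiply twice the residual by $\chi_r(v_k)$ and average over $r$. We obtain
$$2\rho_k\ge\big(s_{k-1}-(1+\gamma)\delta_{k-1}\big)-\big(s_k-(1-\gamma)\delta_k\big)-|s_{k-1}+s_k-2|.$$
Since $(1+\gamma)/(1-\gamma)=1+1/K$, it follows that
$$\delta_k\le(1+1/K)\big(\delta_{k-1}+2\rho_k+2|s_{k-1}-1|+2|s_k-1|\big).$$
Also $\delta_0\le|s_0-1|+|t_1^0-1|$. Thus $\delta_K\le4eR$, and
$$\|t^K-e_{v_K}\|_1\le2\delta_K+|s_K-1|\le23R.\qquad∎$$

We need the classical pointer chasing bound [15] for many simultaneous instances. The proof below is the usual information-theoretic round elimination argument (see, e.g., [20]).

**Lemma 4.6.** *Let $\pi_{j,k}:[m]\to[m]$, for $j\in[J]$ and $k\in[K]$, be independent uniformly random maps, with associated pointers $v_{j,k}$. Alice knows the maps with odd $k$, and Bob knows the others. They run a deterministic protocol with $n=K-1$ simultaneous rounds and at most $B$ bits. The player who does not know the maps $\pi_{j,K}$ then guesses every $v_{j,K}$. The expected fraction of correct guesses is at most*
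$$\frac1m+n\sqrt{\frac{B+nJ\log_2m}{Jm}}.$$

*Proof.* Let $Z_r$ consist of the messages of the first $r$ rounds and all pointers $v_{j,k}$ with $k\le r$. Each item is a function of earlier items and of one player's input. Hence the two inputs are independent given $Z_r$.

Let $\epsilon_r$ be the expected statistical distance from uniform of the law of $v_{j,r+1}$ given $Z_r$, averaged over $j$. Then $\epsilon_0=0$.

Fix $1\le r\le n$. By symmetry, suppose that Alice knows the maps $\pi_{j,r+1}$. Let $Z'$ consist of $Z_{r-1}$ and her message in round $r$. Let $\Delta_j(v)\in[0,1]$ be the distance from uniform of the law of $\pi_{j,r+1}(v)$ given $Z'$.

Given $Z'$, Bob's input is independent of Alice's and has the same law as given $Z_{r-1}$. The rest of $Z_r$ is determined by $Z_{r-1}$ and Bob's input. Therefore
$$\epsilon_r=\frac1J\sum_j\mathbb E\,\Delta_j(v_{j,r})\le\epsilon_{r-1}+\frac1{Jm}\sum_{j,v}\mathbb E\,\Delta_j(v).$$
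The values $\pi_{j,r+1}(v)$ are independent. Their mutual informations with $Z'$ thus sum to at most the entropy of $Z'$, which is at most $B+nJ\log_2m$ bits. By the inequalities of Pinsker and Jensen, the last term is at most $\sqrt{(B+nJ\log_2m)/(Jm)}$.

Given $Z_n$, each guess is independent of $v_{j,K}$. The expected fraction of correct guesses is therefore at most $1/m+\epsilon_n$. ∎

### 4.4 Proof of Theorem 2.3

By taking $c$ small in (2.1), we may assume that $H$ exceeds any given constant. Choose at least $\mathcal N/3$ disjoint pairs of horizontally adjacent subdomains. The *core* of a subdomain consists of its pixels at distance more than $H/3$ from its complement. Put
$$m=\Big\lfloor\frac{c_0H}{Kd}\Big\rfloor,$$
where $c_0$ is small in terms of $\Pi$.

The layout of one system from Section 4.3 has height at most $CKd$ pixels. Its blocks have total width at most $CKdm$ pixels. We can therefore stack $m$ such layouts, on disjoint cells, in each pair of subdomains. Place the blocks of $t^k$ in the left core for even $k$, and in the right core for odd $k$. The equation rows pass between the cores as wires. Altogether there are $J\ge m\mathcal N/3$ systems $\mathbf M_j$.

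Choose all maps independently and uniformly, and let $f$ be given by Proposition 4.3. The positions of the blocks do not depend on the maps. Maps with odd index affect $f$ only within distance $C$ of the left cores, and maps with even index only within distance $C$ of the right cores. These pixels are farther than $H/4$ from every other subdomain.

Fix the random seed of an $(n,B)$-method. Alice can simulate the left and unpaired processors, and Bob can simulate the right ones. The blocks of $t^K$ belong to the player who does not know $\pi_K$. For each $j$, that player extracts $t_j^K$ from the output $u$ by Lemma 4.4 and guesses the index of a largest entry.

We have $m\asymp H/(n^3\log H)$ and $Jm\asymp N^2/(n^6\log^2H)$. For small $c$, condition (2.1) therefore gives
$$m\ge4,\qquad m\ge32n^3\log_2m,\qquad B\le\frac{Jm}{32n^2}.$$
By Lemma 4.6, at least $J/2$ guesses are wrong in expectation. A wrong guess implies $\|t_j^K-e_{v_{j,K}}\|_1\ge1$. Lemmas 4.5 and 4.4 and Proposition 4.3 now yield
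$$\frac{Jd}{46}\le\mathbb E\sum_j\|\mathbf M_jt_j-\mathbf 1\|_1\le C\,\mathbb E[E(u)-E^*]+CN^2e^{-cH}.$$
The left side is at least a constant times $N^2/(Hn)$. Since $n\le H$ and $H$ is large, the exponential term can be absorbed.

The resulting bound holds for every seed. Averaging over the seed, we find an image in this finite family whose expected error is at least $c|\Gamma|/n$. ∎

## 5 Conclusion

Under the hypotheses of Theorems 2.2 and 2.3, the minimax energy error of domain decomposition for TV-$L^1$ deblurring has order $|\Gamma|/n$. A small modification of the method of [16] attains it. Further tuning may improve the constant or the behavior on particular images, but not this order.

We have not optimized the powers of $n$ in (2.1), and the constant $C_*$ given by the proof is large. The second case of Theorem 2.3 includes the $17\times17$ and $33\times33$ kernels used in [16], although at larger fidelity weights than the value $\alpha=10$ used there. Our construction does not settle the remaining pairs $(\alpha,L)$, or the segmentation and Hessian models of [16].

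## Appendix A. Convergence analysis of Algorithm 1

**Lemma A.1.** *Every minimizer $u^*$ of $E$ satisfies $\|u^*\|_\infty\le C$.*

*Proof.* Fix $y_0\in\Omega$ and let $\omega_y=e^{-\epsilon|y-y_0|}$. By convexity, the bound $T_y(0)\le\alpha$, and (2.2),
$$T_y((1-\omega)u^*)\le(1-\omega_y)T_y(u^*)+\alpha\omega_y+C\epsilon\,\omega_y\sum_{U_y}|u^*|.$$
Sum over $y$, and use minimality and Lemma 2.5. This gives
$$\sum\omega T(u^*)\le\alpha\sum\omega+C\epsilon\sum\omega\,(T(u^*)+1).$$
For a fixed small $\epsilon$, we get $\sum\omega T(u^*)\le C$. Lemma 2.5 then bounds $|u^*_{y_0}|$. ∎

*Proof of Theorem 2.2.* The function $\Phi$ is convex, and it is Lipschitz for $\|\cdot\|_1$ with constant $\kappa=\alpha+4$. We have $P\lambda^{(k)}=0$ for all $k$.

Put $z^{(k)}=Pw^{(k)}+\lambda^{(k)}$. Let $v$ be the minimizer before rounding in step $k$, and put $z'=v+\lambda^{(k)}$. Then
$$g:=Pz^{(k)}-z'\in\partial\Phi(v),\qquad\|g\|_\infty\le\kappa,\qquad\|z^{(k+1)}-z'\|_\infty\le n^{-2}.$$
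Consequently $\|z^{(k)}\|_\infty\le(\kappa+1)k$. All transmitted numbers are $O(n)$, so each needs $O(\log(2n))$ bits.

Let $w^*$ consist of the restrictions of $u^*$ to the sets $\Gamma_s$. Then $Pw^*=w^*$ and $\Phi(w^*)\le E^*$. Put
$$\mu=\kappa(I-P)\operatorname{sign}((I-P)\bar w),\qquad\zeta=w^*+\mu.$$
Lemma A.1 gives $\|\zeta\|_\infty\le C$. Splitting each vector into its components in the range and kernel of $P$, we find
$$\begin{aligned}\Phi(v)-E^*+\langle\mu,v\rangle&\le\langle g,v-w^*\rangle+\langle\mu,v\rangle=\langle z^{(k)}-z',z'-\zeta\rangle\\&\le\tfrac12\|z^{(k)}-\zeta\|_2^2-\tfrac12\|z'-\zeta\|_2^2.\end{aligned}$$
Replacing $v$ by $w^{(k+1)}$ and $z'$ by $z^{(k+1)}$ costs at most $C|\Gamma|/n$. Averaging over $k$ gives
$$\Phi(\bar w)-E^*+\kappa\|(I-P)\bar w\|_1\le C|\Gamma|/n.$$
The final local minimizers agree on the overlaps. Hence $E(u)=\Phi(P\bar w)$, and the Lipschitz bound completes the proof. ∎

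## Appendix B. Patterns for wide kernels

We prove Proposition 4.2 when $L\ge C_*\max\{\alpha,1/\alpha\}$. All constants in this appendix are absolute. Write $TV(v)=\sum|\nabla v|$, for a finitely supported function on $\mathbb Z^2$ or a function on the torus $(\mathbb Z/\Pi\mathbb Z)^2$. On the torus, with $\bar v$ the mean of $v$,
$$\|v-\bar v\|_2\le C\,TV(v).\tag{B.1}$$
This is the scale-invariant Sobolev–Poincaré inequality for $BV$ functions on a square [2, Chapter 3], applied to piecewise constant functions.

**Lemma B.1.** *(a) If $v$ is finitely supported and $Q$ is a rectangle, then $TV(v\mathbf 1_Q)\le TV(v)$.*

*(b) On the torus, the positive and negative parts of $u=u_+-u_-$ satisfy*
$$TV(u)\ge TV(u_+)+\tfrac14TV(u_-).$$

*Proof.* For (a), it suffices by symmetry to restrict to $\{i\ge0\}$ or $\{i\le0\}$. In the first case, the new term in row $j$ is $|v_{0j}|\le\sum_{i<0}|\nabla v|_{ij}$. In the second, it is at most $|\nabla v|_{0j}+|v_{1j}|\le\sum_{i\ge0}|\nabla v|_{ij}$.

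For (b), we claim that
$$|\nabla u|_y\ge|\nabla u_+|_y+\big(u_-(y)-u_-(y+e_\nu)\big)_+,\qquad\nu=1,2.$$
This is clear if $u_y\ge0$, or if $u_y<0$ and $(\nabla u_+)_y=0$. Otherwise, each nonzero component of $(\nabla u_+)_y$ is positive and increases by $u_-(y)$ in $(\nabla u)_y$. The length therefore increases by at least $u_-(y)$, which proves the claim. The last term sums over $y$ to half the variation of $u_-$ in direction $\nu$. Now average over $\nu$. ∎

**Parameters.** Let $R\ge32$ be a multiple of $8$, to be fixed below. Put
$$M=\lceil(2/\beta)^{1/3}\rceil,\quad h=RM,\quad\Pi=L+2h,\quad I_0=[-h/4,h/4],\quad I_1=I_0+3h.$$
We may assume $\beta\le1$, so that $2\le\beta M^3\le16$. Then $L/M^3\le\alpha/(2L)$ and $(M/L)^3\le16/(\alpha L)$. Thus, for fixed $R$ and large $C_*$, we have $L\ge100h$, and
$$\delta:=\sqrt{L/M^3}+R\sqrt{M/L}$$
is as small as we wish.

**A critical bump.** Let $\Lambda_\mu(y)=(\mu-|y|)_+$. Maximize $\langle4\beta\Lambda_M\otimes\Lambda_\mu,v\rangle$ over functions supported in $[-M,M]^2$ with $TV(v)\le1$. The maximum is continuous in $\mu$ and vanishes at $\mu=0$. At $\mu=M$, the indicator of $(-M,M)^2$ shows that it is at least $4\beta M^4/(8M)\ge1$. Fix $\mu\in(0,M]$ for which it equals one. By Lemma B.1(a),
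$$\langle4\beta\Lambda_M\otimes\Lambda_\mu,v\rangle\le TV(v)\tag{B.2}$$
for all finitely supported $v$.

Replace a maximizer by its absolute value, restrict it to the rectangle where $\Lambda_M\otimes\Lambda_\mu>0$, and normalize its sum to one. This gives $\phi\ge0$ with equality in (B.2).

**The sequences.** Let $s_j=-1$ for even $j\le0$ and for odd $j\le3$, and let $s_j=1$ otherwise. For an integer $1\le m\le M$, set $g_m(y)=s_j\Lambda_m(y-jh)$ when $|y-jh|\le m$. Between these intervals, let $g_m$ alternate $0,1,0,\dots,1,0$. All increments of $g_m$ are $\pm1$, and
$$g_m(y+2h)-g_m(y)=\Theta_m(y),\qquad\Theta_r(y):=2\Lambda_r(y)+2\Lambda_r(y-3h).$$

Take a $(10M/L)$-Lipschitz function $\vartheta\ge0$ that equals $M$ on $[-h,6h]$ and vanishes outside $[-L/4,L/4]$. Clip $g_m$ to $[-\vartheta,\vartheta]$, and let $\tilde g_m$ be the $\Pi$-periodic extension of the result. Put
$$\sigma^m(i)=\tilde g_m(i)-\tilde g_m(i+1)\in[-1,1].$$
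Then $S\sigma^m(y)=\tilde g_m(y+2h)-\tilde g_m(y)$. This equals $\Theta_m$ on $[-h,4h]$, and has modulus at most $20hM/L$ on the rest of a period.

Let $\sigma_1=\sigma^M$. With $m=\lceil\mu\rceil$, obtain $\sigma_2$ from $\sigma^m$ by subtracting $(m-\mu)/2$ at the four residues $l+1,\dots,l+4$, where $\sigma^m$ vanishes. On $[-h,4h]$ we then have $S\sigma_2=\Theta_m-2(m-\mu)$, whose positive part is $\Theta_\mu$.

The indices in (P3) lie in $[-h/4,21h/4]$ modulo $\Pi$, so (P3) holds. For $i=h/2$, $5h/2$ and $7h/2$, both $W_i$ and $W_{i+1}$ select $\{I_1\}$, $\{I_1,I_0+\Pi\}$ and $\{I_0+\Pi\}$, respectively. In each case $\sigma_\nu(i)=-\sigma_\nu(i+1)$. Finally, $W_{l+1}$ selects $\{I_0+\Pi,I_1+\Pi\}$, and $|\sigma_\nu(l+1)|<1$. This proves (P4).

**The field.** On the torus, put $F=\beta\,S\sigma_1\otimes S\sigma_2$ and $F^0=\beta\,\Theta_M\otimes\Theta_\mu$. On $[-h,4h]^2$ we have $F\le F^0$, with equality where $F^0>0$. The functions $\Theta_M,\Theta_\mu$ have Euclidean norm at most $CM^{3/2}$. They differ from $S\sigma_1,S\sigma_2$ by at most $C\delta M^{3/2}$ in that norm. Hence
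$$\sum F=0,\qquad\|F-F^0\|_2\le C\delta,\qquad\sum F^0\le256M.\tag{B.3}$$
We claim that every $u$ on the torus satisfies
$$\langle F,u\rangle\le TV(u)-\frac18\sum_{y\text{ free}}|\nabla u|_y.\tag{B.4}$$

For each integer $\varrho\in[h/8,h/4]$, let $\mathcal C_\varrho$ be the union of the four square contours at distance $\varrho$ from the centers of the boxes. Subtracting a constant from $u$, we may assume
$$\min_\varrho\max_{\mathcal C_\varrho}u=0.$$
Then $u_+$ vanishes on some $\mathcal C_\varrho$. Write $u_+=v_0+v_1+\dots+v_4$, where $v_1,\dots,v_4$ are its parts inside these four contours and $v_0$ is the part outside. Their total variations add up to $TV(u_+)$.

By (B.2), $\langle F,v_i\rangle\le TV(v_i)$ for $1\le i\le4$. Since $F^0v_0=0$, estimates (B.1) and (B.3) give
$$\langle F,v_0\rangle=\langle F-F^0,v_0-\bar v_0\rangle-\bar v_0\sum F^0\le C\delta\,TV(v_0).$$

It remains to treat $v=u_-$. For every $\varrho$, one contour of $\mathcal C_\varrho$ contains a zero of $v$. On that contour, $v$ is bounded by its variation along the contour. Let $U$ be the union of these contours. Then $|U|\ge h^2/8$ and $\sum_Uv\le Ch\,TV(v)$. By (B.1), it follows that $\bar v\le C\,TV(v)/h$. Therefore
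$$-\langle F,v\rangle\le\|F-F^0\|_2\,\|v-\bar v\|_2+\bar v\sum F^0\le C(\delta+1/R)\,TV(v).$$

Fix $R$, and then $C_*$, so that $C(\delta+1/R)\le1/8$. Lemma B.1(b) gives
$$TV(u)-\langle F,u\rangle\ge\tfrac18\big(TV(v_0)+TV(u_-)\big).$$
Outside the boxes $u=v_0-u_-$, so (B.4) follows.

The right side of (B.4) is the support function of the compact convex set
$$\{\nabla^*p:\ |p|\le1,\ |p_y|\le7/8\text{ for free }y\}.$$
Thus $F$ belongs to this set, which is (P1). Finally,
$$\sum p\cdot\nabla\phi_{00}^{st}=\langle F,\phi_{00}^{st}\rangle=TV(\phi).$$
Since $|p|\le1$, equality holds at every pixel. This is (P2). ∎

## Appendix C. An explicit pattern for $L\ge17$

Put $\beta_0=(2+\sqrt2)/4$, and first let $\beta=\beta_0$. Take $\Pi=L+2$, $I_0=\{0\}$, $I_1=\{9\}$, and let $\phi$ be the indicator of the origin. Let $\sigma_1=\sigma_2=\sigma$, where
$$(\sigma(-3),\dots,\sigma(13))=\big(-1,\tfrac12,-1,\ \ 1,1,-1,1,-1,1,-1,1,-1,1,1,\ \ -1,\tfrac12,-1\big)$$
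and $\sigma=0$ at the other residues. Property (P3) concerns the residues $0,\dots,10$, and holds. The residues $\{0,9\}$, $\{2,3\}$ and $\{14\}$ give (P4a), (P4b) and (P4c), respectively.

Since $\sigma$ has sum zero, $S\sigma(y)=-\sigma(y)-\sigma(y+1)$. Hence $\beta_0S\sigma\otimes S\sigma$ splits into pieces supported in disjoint $9\times9$ squares centered at the boxes. Put $(\theta_2,\theta_3,\theta_4)=(\frac14,\frac14,\frac12)$. After a translation and reflections, each piece has the following nonzero values, for $a,b\in\{2,3,4\}$:
$$4\beta_0\ \text{ at }(0,0),\qquad-4\beta_0\theta_a\ \text{ at }(a,0)\text{ and }(0,a),\qquad4\beta_0\theta_a\theta_b\ \text{ at }(a,b).$$

Regard $-p$ as a flow on the lattice edges, so that $\nabla^*p$ is the net outflow. The piece above is the net outflow of the following paths, together with their images under interchange of the coordinates. Arrows denote straight segments, and $a'=\max\{a,3\}$.

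| Path | Amount |
|---|---|
| $(0,0)\to(a,0)$ | $\beta_0\theta_a$ |
| $(0,0)\to(0,-a')\to(a,-a')\to(a,0)$ | $\beta_0\theta_a$ |
| $(a,b)\to(a,0)$ | $2\beta_0\theta_a\theta_b$ |

Every edge carries at most $\beta_0$. The edges carrying more than $\beta_0/2$ lie on $[-3,3]\times\{0\}$, on $\{4\}\times[0,3]$, or on their transposes. We read off three facts, all invariant under reflections.

1. Each edge at the origin carries $\beta_0$ outward. At every other pixel, either both horizontal edges or both vertical edges carry at most $\beta_0/2$.
2. There is no vertical flow in columns $\pm1$, and no horizontal flow in rows $\pm1$.
3. The vertical flow in columns $\pm2$ is at most $\beta_0/2$ and points toward row $0$. The transposed statement also holds.

Undo the reflections, keeping the box at the origin. Add a circulation of size $1-\beta_0$ along
$$(0,0)\to(-1,0)\to(-1,-1)\to(-2,-1)\to(-2,1)\to(0,1)\to(0,0),$$
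and another along the transposed loop. Since $2\beta_0-1=1/\sqrt2$, we get
$$p_{(0,0)}=-(1,1)/\sqrt2,\qquad p_{(-1,0)}=(1,0),\qquad p_{(0,-1)}=(0,1).$$
This is (P2).

The other values of $p$ that change are at $(-1,-1)$, $(-2,-1)$, $(-2,0)$, $(-2,1)$, $(-1,1)$ and their transposes. At $(-2,0)$ the added flow opposes the existing vertical flow, so that component remains at most $\beta_0/2$ in modulus. The pixel $(0,-2)$ is symmetric. At the remaining changed pixels, both components are at most $\beta_0/2+1-\beta_0<0.6$ in modulus. Thus $|p|\le\sqrt5\,\beta_0/2<0.96$ at all free pixels, which proves (P1).

For $\beta$ near $\beta_0$, change $\sigma_2$ at the residue $14$ from $0$ to $\tau$, where $2(2-\tau)\beta=4\beta_0$. The right side of the equation in (P1) changes by a periodic function that has mean zero, vanishes on the boxes, and tends to zero as $\beta\to\beta_0$. By the connectivity noted before Definition 4.1, this function equals $\nabla^*p'$ for a periodic field $p'$ supported on free pixels and depending linearly on it. For $\beta$ close enough to $\beta_0$, the field $p+p'$ satisfies (P1), and (P2)–(P4) still hold. This gives the interval $\mathcal I_L$ and completes the proof of Proposition 4.2. ∎
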